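\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathbf{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Unsupervised Boosting with Randomly Shifted Trees:\\ Consistency, and Minimax Rates at Every Order of Periodic Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unsupervised tree boosting estimates a distribution by composing tree-CDFs, each fitted to the residuals left by its predecessors. Such ensembles are known to be expressive, but that says nothing about the ensemble the algorithm returns. We analyze the algorithm for randomly shifted dyadic trees of slowly increasing depth, with a polynomially small learning rate and one training sample reused at every step. With early stopping on held-out data, the estimate is consistent in Kullback--Leibler divergence for every bounded density on the unit cube. If the log-density is periodic and H\"older of any order $s>0$, and the depth increases slowly enough for that order, the estimate attains the minimax risk $n^{-2s/(2s+d)}$ with no logarithmic factor. Under the same conditions, suitable fixed stopping times give the minimax rates in supremum norm and, for $d\ge3$, in Wasserstein distance. The fixed-time rates also hold for trees with at most $d+2$ leaves. The running time is polynomial in $n$. The proof controls the regularity of a nonlinear transport equation driven by the training residuals.
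\end{abstract}

\section{Introduction}

A basic reason to boost is that the ensemble can converge faster than its weak learner. In regression, \citet{BY} showed that boosting a fixed smoother attains minimax rates at orders of smoothness that the smoother alone cannot exploit. Their analysis rests on linearity: each step multiplies the vector of residuals by a fixed matrix.

\citet{AM} developed a form of boosting for probability distributions, closely related to the density destructors of \citet{IR}. A fitted tree is subtracted from the data by moving every observation with a bijection of the cube, the tree-CDF. The result is a normalizing flow, with an explicit density and an exact sampler. Awaya and Ma proved that no step decreases the training likelihood, and that every bounded density is close in Kullback--Leibler (KL) divergence to some ensemble. They did not address whether the algorithm finds such an ensemble, or whether it has a statistical advantage over one tree.

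Composition makes these questions harder than their supervised counterparts. Each tree changes the coordinates in which later trees work, so structure that has not yet been fitted can be sheared to scales that no tree sees. The changes of coordinates also depend on the data, so the residuals are no longer independent.

We answer both questions for dyadic trees placed at random cyclic shifts, with a small learning rate and slowly increasing depth. Our contributions are as follows.
\begin{enumerate}
\item {\it Consistency.} With early stopping, the expected KL divergence tends to zero for every bounded density. No smoothness, periodicity or lower bound is needed.
\item {\it Minimax rates.} For periodic H\"older log-densities of any order $s>0$, the algorithm attains the minimax rate in KL divergence, in supremum norm and, if $d\ge3$, in the Wasserstein distance $W_2$. One tree of our kind is a histogram, and an average of such trees is an averaged shifted histogram. For a typical smooth density, their squared errors are limited to the orders $n^{-2/(2+d)}$ and $n^{-4/(4+d)}$ \citep{Scott}. Boosting removes this ceiling, even with $d+2$ leaves per tree.
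\item {\it Adaptation.} Stopping by held-out likelihood gives the minimax KL rate when only an upper bound on $s$ is known.
\end{enumerate}

The closest earlier idea is due to \citet{RC} and \citet{HR}. In one dimension, they transform the data by a kernel estimate of the CDF a fixed number of times, and show that this raises the order of the bias. \citet{Ran} obtains nearly optimal rates at every smoothness for a Bayesian ensemble of shifted P\'olya trees, also in one dimension. \citet{Cui} give rates for boosted mixtures of histograms at low orders of smoothness. For multivariate transport maps, \citet{WM} prove minimax rates for a global maximizer of the likelihood. Conditional versions of tree boosting appear in \citet{WAM} and \citet{Ang}; the latter proves a per-round improvement at the population level. To our knowledge, no minimax rate was known for a multivariate flow trained one layer at a time on residuals.

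The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Method}

We first specify the algorithm, then state its guarantees, and finally describe the equation behind them.

\subsection{Tree-CDFs on Dyadic Trees}

Let $\Omega=(0,1]^d$ and let $\mu$ be its uniform measure. We identify $\Omega$ with the torus when adding vectors or measuring distances. The observations $x_1,\dots,x_n$ are i.i.d.\ from $F^*$, with density $f^*$ and empirical measure $P_n$.

Let $T_r$ be the tree that halves coordinates $1,\dots,d$ in turn and repeats this $r$ times. Its leaves are cubes of side $2^{-r}$, and we call $r$ its resolution. Write $\cN(T_r)$ for its interior nodes. If $A\in\cN(T_r)$ has children $A_{\rm l},A_{\rm r}$, obtained by halving its side $(a,a']$ in coordinate $j$, put
\[
h_A=\1_{A_{\rm l}}-\1_{A_{\rm r}},\qquad H_A(x)=\min\{x_j-a,\,a'-x_j\}\,\1_A(x)\,\mathbf e_j .
\]
Let $G$ have a positive density $g$ that is constant on the leaves. Its local move on $A$ is
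\begin{equation}\label{eq:move}
\G_A(x)=x+\frac{G(A_{\rm l})-G(A_{\rm r})}{G(A)}\,H_A(x).
\end{equation}
The tree-CDF $\G$ applies the local moves along the branch containing $x$, from the deepest node to the root. It is a bijection of $\Omega$ with Jacobian $g$, and it carries $G$ to $\mu$ \citep[Proposition 2 and Theorem 2]{AM}.

\subsection{The Forward-stagewise Algorithm}

Fix $\lambda\ge2$ and positive integers $M$ and $r_0\le R$. The algorithm fits $M$ trees at each resolution, with learning rate $c=\lambda/M$.

\noindent\hrulefill
\begin{description}
\item[Initialization]~\\ Set $y_i^{(0)}=x_i$ for $i=1,\dots,n$.
\item[Forward-stagewise fitting]~\\ For each $r=r_0,\dots,R$, carry out $M$ iterations. Iteration $k$ has two steps.
\begin{itemize}
\item[1.] Draw $u_k\sim\mu$. Fit a measure $G_k$ on $T_r$ to the empirical measure $\nu$ of the shifted residuals $y_i^{(k-1)}-u_k$.
\item[2.] Set $y_i^{(k)}=u_k+\G_k(y_i^{(k-1)}-u_k)$.
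\end{itemize}
\end{description}
\hrulefill

\medskip
With $\theta_A=\int h_A\,d\nu/\mu(A)$, we consider two weak learners.
\begin{itemize}
\item[(W1)] {\it Complete tree.} Take $g_k=1+c\sum_{A\in\cN(T_r)}\theta_Ah_A$. By the Haar expansion, this is the mixture of $\mu$ and the histogram of $\nu$ with weights $1-c$ and $c$. It is the single-rate shrinkage rule of \citet{AM}.
\item[(W2)] {\it Single split.} Draw $A$ uniformly from $\cN(T_r)$ and take $g_k=1+c\,|\cN(T_r)|\,\theta_Ah_A$. Once the lower corner of $A$ is shifted to the origin, at most $d$ splits isolate $A$. This learner is therefore a shifted tree with at most $d+2$ leaves.
\end{itemize}
The shifts are the cycle spinning of \citet{CD}. They preserve $\mu$, so the fitted measure $\hat F_R$ has density
\[
\hat f_R(x)=\prod_k g_k\big(y^{(k-1)}(x)-u_k\big),
\]
where $y^{(k)}(x)$ is the $k$th residual of $x$. Applying the inverse maps to a uniform point gives an exact draw from $\hat F_R$.

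\begin{assumption}\label{as}
We have $2^{dR}\le n$ and $M\ge n^{A_0}$, where $A_0=A_0(d,\lambda)$ is the exponent in Proposition~\ref{prop:limit} below.
\end{assumption}
We take $A_0$ large enough that $cn^2\le1/2$, so all the $g_k$ are positive. With $M=\lceil n^{A_0}\rceil$, the number of arithmetic operations is polynomial in $n$.

The \emph{early-stopped estimate} $\hat F$ uses (W1) with $r_0=\lceil\log\log n\rceil$. One run produces $\hat F_R$ for $r_0\le R\le d^{-1}\log_2n$. We keep the one with the largest likelihood on $n$ further observations from $F^*$.

\subsection{Consistency}

\begin{thm}\label{thm:cons}
Under Assumption~\ref{as}, if $f^*$ is bounded, then $\E\,\KL(F^*\|\hat F)\to0$ as $n\to\infty$.
\end{thm}

\noindent Remark: Boundedness is also the hypothesis of the approximation theorem of \citet[Theorem 3]{AM}. Every distribution covered by that theorem is thus learned from data by forward-stagewise fitting of shifted trees.

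\subsection{Rates of Convergence}

For $s>0$, let $C^s$ be the space of periodic functions with $\lceil s\rceil-1$ derivatives, the last of which are H\"older with exponent $s-\lceil s\rceil+1$. For $L\ge1$, let $\cF(s,L)$ consist of the densities with $\|\log f\|_{C^s}\le L$.

\begin{thm}\label{thm:rate}
Let $s>0$, $L\ge1$ and $\lambda\ge2s+2$. There are constants $r_*$ and $C$, depending only on $d,s,L,\lambda$, with the following property. Suppose that Assumption~\ref{as} holds, that $f^*\in\cF(s,L)$, and that
\[
r_*\le r_0\le R/2,\qquad \sqrt n\le2^{(2s+d)R}\le n .
\]
Then, for either weak learner:
\begin{itemize}
\item[(i)] $\E\,\KL(F^*\|\hat F_R)\le C\,2^{-2sR}$;
\item[(ii)] with probability at least $1-2n^{-5}$,
\[
\|\log\hat f_R-\log f^*\|_\infty\le C\Big(2^{-sR}+\sqrt{2^{dR}\log n/n}\Big);
\]
\item[(iii)] if $d\ge3$, then $\E\,W_2^2(F^*,\hat F_R)\le C\,2^{-2(s+1)R}$.
\end{itemize}
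\end{thm}

\noindent Remark 1: Taking $2^{(2s+d)R}\asymp n$ gives KL risk $n^{-2s/(2s+d)}$ and Wasserstein error $n^{-(s+1)/(2s+d)}$ together. Taking $2^{(2s+d)R}\asymp n/\log n$ gives uniform error $(\log n/n)^{s/(2s+d)}$. These are the minimax rates \citep{YB,NB,Kh}. The usual lower bounds perturb the uniform density by small interior bumps, so they apply to $\cF(s,L)$.

\medskip
\noindent Remark 2: A power of $n$ in the condition on $M$ cannot be avoided. For $d=1$, the function $\hat f_R$ takes $O(M2^R)$ values. If $f^*$ is not constant, (ii) therefore forces $M\gtrsim2^{(s-1)R}/\sqrt{\log n}$, which grows polynomially when $s>1$. We have not optimized $A_0$.

\begin{cor}\label{cor:adapt}
Under Assumption~\ref{as}, for every $0<s\le\lambda/2-1$ and $L\ge1$, the early-stopped estimate satisfies
\[
\sup_{f^*\in\cF(s,L)}\E\,\KL(F^*\|\hat F)=O\big(n^{-2s/(2s+d)}\big).
\]
\end{cor}

\subsection{Connection to a Transport Equation}

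Give each iteration a duration $c$. The total time is $T=\lambda(R-r_0+1)$, and the resolution at time $t<T$ is $r(t)=r_0+\lfloor t/\lambda\rfloor$. We usually write $r$ for $r(t)$.

Let $\Lambda_l(x)=2^l(1-2^l|x|)_+$ on $\real$. Define a kernel $\kappa$ and a vector field $b$ on $\real^d$ by
\[
\kappa(x)=\prod_i\Lambda_0(x_i),\qquad
b^{(j)}(x)=\prod_{i<j}\Lambda_1(x_i)\ \int_{-\infty}^{x_j}(\Lambda_1-\Lambda_0)\ \prod_{i>j}\Lambda_0(x_i).
\]
For a kernel $\varphi$, write $\varphi_l(x)=2^{ld}\varphi(2^lx)$, periodized when it acts on the torus. Put $B_r=\sum_{l<r}2^{-l}b_l$. Telescoping gives $\dv b=\kappa_1-\kappa_0$, and hence $\dv B_r=\kappa_r-1$ on the torus.

Averaging one iteration over its shift leads to the flow
\begin{equation}\label{eq:flow}
\partial_t\Phi_t(x)=v_t(\Phi_t(x)),\qquad v_t=B_r*\nu_t,\qquad \nu_t=\Phi_t\#P_n,\qquad\Phi_0=\mathrm{id},
\end{equation}
where $\#$ denotes push-forward. Since $B_r$ is Lipschitz, the flow exists and is bi-Lipschitz. By Liouville's formula, its Jacobian is the probability density
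\[
f_t(x)=\exp\int_0^t(\kappa_{r(\tau)}*\nu_\tau-1)(\Phi_\tau(x))\,d\tau .
\]

\begin{prop}\label{prop:limit}
There is $A_0=A_0(d,\lambda)$ such that the following holds for $n\ge n_0(d,\lambda)$ and either weak learner. Suppose that $2^{dR}\le n$, that $M\ge n^{A_0}$, and that the data satisfy $\int_0^T\|\nabla v_t\|_\infty dt\le\log n$. Then $\|\log\hat f_R-\log f_T\|_\infty\le1/n$ with probability at least $1-n^{-5}$ over the random draws of the algorithm.
\end{prop}

Let $\rho_t$ be the density of $\Phi_t\#F^*$, the law of the residual of a new observation. Set
\[
w_t=\log\rho_t,\qquad\xi_t=\Phi_t\#(P_n-F^*).
\]
Then $w_t\circ\Phi_t=\log(f^*/f_t)$ is the estimation error, and
\begin{equation}\label{eq:pde}
(\partial_t+v_t\cdot\nabla)w_t=-\kappa_r*(e^{w_t}-1)-\kappa_r*\xi_t .
\end{equation}
The first term on the right damps frequencies below $2^r$. Since $r$ keeps increasing, each frequency spends only a bounded time near this cutoff. This is why the low order of the kernel $\kappa$ does not limit the rate.

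The transport term could create high frequencies. However, $\|\nabla v_t\|_\infty$ depends only logarithmically on the regularity of $w_t$, while $\|w_t\|_\infty$ decays exponentially, so the total distortion stays bounded. The resulting regularity of $\Phi_t$ then controls $\xi_t$, despite the reuse of the data.

\medskip
\noindent Remark: Small-step limits were studied for stagewise flows by \citet{TV} and for supervised boosting by \citet{DD}. Population flows resembling \eqref{eq:flow}, with fixed kernels, are analyzed by \citet{Ch1,Ch2}. The logarithmic estimate follows \citet{BKM}, and the frequency-localized estimates use standard techniques from \citet{BCD}.

\section{Concluding Remarks}

With randomly shifted dyadic trees, forward-stagewise composition of tree-CDFs is consistent for all bounded densities. For periodic smooth log-densities it is rate optimal at every order, both as a density estimator and, for $d\ge3$, as a generator.

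Our results do not cover the data-driven splits or the node-wise, scale-specific shrinkage used in the experiments of \citet{AM}. The learning rate we require is also far smaller than theirs. Optimal rates without periodicity, and for data-driven splits, remain open.

\begin{thebibliography}{99}
\bibitem[Angelim(2026)]{Ang} F. Angelim. Flow partition trees: boosting conditional densities with joint-space partitions. arXiv:2611.40079, 2026.
\bibitem[Awaya and Ma(2021)]{AM} N. Awaya and L. Ma. Unsupervised tree boosting for learning probability distributions. arXiv:2101.11083, 2021.
\bibitem[Bahouri et al.(2011)]{BCD} H. Bahouri, J.-Y. Chemin and R. Danchin. \emph{Fourier Analysis and Nonlinear Partial Differential Equations}. Springer, 2011.
\bibitem[Beale et al.(1984)]{BKM} J. T. Beale, T. Kato and A. Majda. Remarks on the breakdown of smooth solutions for the 3-D Euler equations. \emph{Comm. Math. Phys.} 94, 1984.
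\bibitem[B\"uhlmann and Yu(2003)]{BY} P. B\"uhlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. \emph{J. Amer. Statist. Assoc.} 98, 2003.
\bibitem[Chizat et al.(2026a)]{Ch1} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
\bibitem[Chizat et al.(2026b)]{Ch2} L. Chizat, M. Colombo, R. Colombo and X. Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
\bibitem[Coifman and Donoho(1995)]{CD} R. R. Coifman and D. L. Donoho. Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer, 1995.
\bibitem[Cui et al.(2021)]{Cui} J. Cui, H. Hang, Y. Wang and Z. Lin. GBHT: gradient boosting histogram transform for density estimation. arXiv:2106.05738, 2021.
\bibitem[Dombry and Duchamps(2022)]{DD} C. Dombry and J.-J. Duchamps. A large sample theory for infinitesimal gradient boosting. arXiv:2210.00736, 2022.
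\bibitem[H\"ossjer and Ruppert(1995)]{HR} O. H\"ossjer and D. Ruppert. Asymptotics for the transformation kernel density estimator. \emph{Ann. Statist.} 23, 1995.
\bibitem[Inouye and Ravikumar(2018)]{IR} D. Inouye and P. Ravikumar. Deep density destructors. \emph{ICML}, 2018.
\bibitem[Khasminskii(1978)]{Kh} R. Z. Khasminskii. A lower bound on the risks of nonparametric estimates of densities in the uniform metric. \emph{Theory Probab. Appl.} 23, 1978.
\bibitem[Niles-Weed and Berthet(2022)]{NB} J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.} 50, 2022.
\bibitem[Peyre(2018)]{Pey} R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 2018.
\bibitem[Randrianarisoa(2022)]{Ran} T. Randrianarisoa. Smoothing and adaptation of shifted P\'olya tree ensembles. \emph{Bernoulli} 28, 2022.
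\bibitem[Ruppert and Cline(1994)]{RC} D. Ruppert and D. B. H. Cline. Bias reduction in kernel density estimation by smoothed empirical transformations. \emph{Ann. Statist.} 22, 1994.
\bibitem[Scott(1985)]{Scott} D. W. Scott. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. \emph{Ann. Statist.} 13, 1985.
\bibitem[Tabak and Vanden-Eijnden(2010)]{TV} E. G. Tabak and E. Vanden-Eijnden. Density estimation by dual ascent of the log-likelihood. \emph{Commun. Math. Sci.} 8, 2010.
\bibitem[Wang and Marzouk(2022)]{WM} S. Wang and Y. Marzouk. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.
\bibitem[Wang et al.(2024)]{WAM} Z. Wang, N. Awaya and L. Ma. Generative modeling of density regression through tree flows. arXiv:2406.05260, 2024.
\bibitem[Yang and Barron(1999)]{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1999.
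\end{thebibliography}

\appendix

\section{Proofs}\label{app:A}

Let $\cK$ be the finite set of components of $b$, $\nabla b$ and $\nabla\dv b$. Both $b$ and $\dv b$ are Lipschitz. Each $\varphi\in\cK$ is bounded, supported in $[-1,1]^d$, and polynomial on the cubes of the half-integer grid. Hence it has bounded variation, and for bounded $\delta$,
\begin{equation}\label{eq:osc}
\int\osc_\delta\varphi\le C\delta,
\end{equation}
where $\osc_\delta\varphi(x)$ is the oscillation of $\varphi$ on the ball of radius $\delta$ about $x$. Since $\nabla b$ also has mean zero, the Fourier coefficients of $\nabla B_r$ satisfy
\begin{equation}\label{eq:mult}
|\widehat{\nabla B_r}(k)|\le C\sum_l\min\{2^{-l}|k|,\,2^l/|k|\}\le C .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:limit}}

Constants in this proof depend only on $d$.

\emph{One iteration.} Write $g_k=1+c\sum_A\pi_A\theta_Ah_A$. For both learners, $\E\pi_A=1$ and $0\le\pi_A\le n$. Along any branch, $\sum_A1/\mu(A)\le n$. Also $G_k(A_{\rm l})-G_k(A_{\rm r})=c\pi_A\theta_A\mu(A)$ and $G_k(A)=\mu(A)(1+O(cn^2))$. A local move keeps a point inside its node, so \eqref{eq:move} gives
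\[
\G_k(x)-x=c\int V(x,x')\,\nu(dx')+O(c^2n^4),\qquad
\log g_k(x)=c\int W(x,x')\,\nu(dx')+O(c^2n^4),
\]
where
\[
V(x,x')=\sum_A\frac{\pi_AH_A(x)h_A(x')}{\mu(A)},\qquad W(x,x')=\sum_A\frac{\pi_Ah_A(x)h_A(x')}{\mu(A)} .
\]
Average $V(x-u,x'-u)$ over $u$ and $\pi$. At each level of the tree, the average factorizes over coordinates. A coordinate with cell length $2^{-l}$ contributes $\Lambda_l$ if it is not being split. If it is being split, it contributes the compactly supported antiderivative of $\Lambda_{l+1}-\Lambda_l$. The average is therefore $B_r(x-x')$. Likewise, the average of $W$ is $\kappa_r(x-x')-1$.

\emph{Blocks of iterations.} Let $\tau=n^{-A_1}$, with the integer $A_1\ge1$ chosen below, and take $A_0$ so that $c\le\tau^{d+5}$. Divide the iterations at each resolution into blocks of duration between $\tau$ and $2\tau$. Divide the space of shifts into cubes of side $\tau$.

In each block, each cube has expected count at least $\tau^{-3}$. For (W2), the same is true of each pair of a cube and a node. By Chernoff's inequality and a union bound, all counts are within a factor $1\pm\tau$ of their means, with probability at least $1-n^{-5}$. We work on this event.

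During a block, every point moves by $O(\tau n^2)$. Fix two points at the start of the block. Call a cube of shifts bad if some shift in it puts one of the points within $C\tau n^2$ of a leaf boundary. The bad cubes have total volume $O(\tau n^3)$. The kernels $V,W$ are $O(n^2)$, and they are $O(n^2)$-Lipschitz on products of leaves. Their block averages along the two trajectories therefore equal the means computed above, up to $O(\tau n^5)$.

Interpolate linearly between the ends of blocks. This gives trajectories $z_i(t)$ for the data, with empirical measure $\nu^z_t$. For an arbitrary $x$, it gives a trajectory $z(t)$ and a log-density $\ell(t)$. Uniformly in $x$,
\begin{equation}\label{eq:approx}
z'=(B_r*\nu_t^z)(z)+O(\tau n^5),\qquad \ell'=(\kappa_r*\nu^z_t-1)(z)+O(\tau n^5).
\end{equation}

\emph{Stability.} Put $y_i=\Phi_t(x_i)$, $\delta_i=z_i-y_i$ and $\|\delta\|^2=n^{-1}\sum_i|\delta_i|^2$. Suppose for now that all $|\delta_i|\le2^{-R}$. Let
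\[
U=\|\kappa_r*\nu_t\|_\infty\le1+d\|\nabla v_t\|_\infty .
\]
Every cube of side $2^{-r}$ then has $\nu_t$-mass at most $CU2^{-rd}$. We can write
\[
(B_r*\nu^z_t)(z_i)-v_t(y_i)=v_t(z_i)-v_t(y_i)-\frac1n\sum_jD_{ij}\delta_j,
\]
where $D_{ij}$ is in the closed convex hull of the values of $\nabla B_r$ within distance $C2^{-r}$ of $y_i-y_j$.

The matrix $D'_{ij}=(\kappa_r*\nabla B_r*\kappa_r)(y_i-y_j)$ lies in the same hull. By \eqref{eq:osc}, the row and column sums of $|D_{ij}-D'_{ij}|/n$ are at most $CU\sum_{l<r}2^{l-r}\le CU$. The operator with entries $D'_{ij}/n$ factors as
\[
L^2(\nu_t)\to L^2(\mu)\to L^2(\mu)\to L^2(\nu_t).
\]
By Schur's test and \eqref{eq:mult}, these three maps have norms at most $\sqrt U$, $C$ and $\sqrt U$. Consequently,
\[
\|\delta\|'\le C(1+\|\nabla v_t\|_\infty)\|\delta\|+C\tau n^5 .
\]
Since $T\le\lambda\log_2n$, Gronwall's inequality gives $\max_i|\delta_i|\le\sqrt n\|\delta\|\le\tau n^{C\lambda}$. For large $A_1$ this is below $2^{-R}$, so our provisional assumption holds throughout, by continuity.

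The Lipschitz constants of $B_r$ and $\kappa_r$ are $O(n^2)$. For any $x$, \eqref{eq:approx} and Gronwall's inequality now bound first $|z(t)-\Phi_t(x)|$ and then $|\ell(T)-\log f_T(x)|$ by $\tau n^{C'\lambda}$. Take $A_1\ge C'\lambda+1$. \qed

\subsection{Selection by Held-out Likelihood}

\begin{lem}\label{lem:hold}
Let $F_1,\dots,F_J$ have positive densities $f_j$ with $\log(f^*/f_j)\le B$. If $\hat\jmath$ maximizes the likelihood of $n$ independent observations from $F^*$, then
\[
\E\,\KL(F^*\|F_{\hat\jmath})\le2\min_j\KL(F^*\|F_j)+\frac{2(2+B)\log J}{n}.
\]
\end{lem}

\noindent(Proof) Let $Z_j=\log(f^*/f_j)$. Write $D_j$ for its mean under $F^*$ and $\bar Z_j$ for its sample mean. With $\chi(z)=e^{-z}-1+z$, we have $\E\chi(Z_j)\le D_j$. For $z\le B$ and $0<\theta\le1$,
\[
\chi(\theta z)\le\theta^2(1+B/2)\chi(z).
\]
This follows from the power series when $z\le0$, and from $z^2/(2+z)\le\chi(z)\le z^2/2$ when $z\ge0$. Taking $\theta=1/(2+B)$ gives $\E e^{-\theta Z_j}\le e^{-\theta D_j/2}$. By Jensen's inequality, $\E\max_j(D_j/2-\bar Z_j)\le\log J/(\theta n)$. Finally, $\E\min_j\bar Z_j\le\min_jD_j$. \qed

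\medskip
For (W1), $g_k\ge1-c$, so $\hat f_R\ge e^{-2T}$. If $f^*$ is bounded, applying Lemma~\ref{lem:hold} conditionally on the training run gives
\begin{equation}\label{eq:oracle}
\E\,\KL(F^*\|\hat F)\le2\min_R\E\,\KL(F^*\|\hat F_R)+O\big((\log n)^2/n\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:cons}}

Fix an integer $i\ge1$ and take $R=r_0+i-1$, so that $T=\lambda i$. Constants may depend on $d$, $T$ and $\|f^*\|_\infty$. Since $f_t\ge e^{-t}$, we have $\rho_t\le C$.

As long as $\max_{l\le R}\|\kappa_l*\xi_t\|_\infty\le1$, we have $\kappa_l*\nu_t\le C$ for all $l\le R$. It follows that $f_t\le C$, that $\|\nabla v_t\|_\infty\le CR$, and that
\[
|v_t(x)-v_t(x')|\le C\sum_l\min\{2^{-l},|x-x'|\}.
\]
The field is thus log-Lipschitz. Integrating this bound shows that $\Phi_t$ and $\Phi_t^{-1}$ are $\vartheta$-H\"older, with $\vartheta>0$ and the H\"older constants independent of $n$. Hence
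\[
\max_{l\le R}\|\kappa_l*\xi_t\|_\infty\le C2^{(d+1)R}\,W_1(P_n,F^*)^\vartheta .
\]
Binning at mesh $n^{-1/(d+2)}$ gives $\E W_1(P_n,F^*)\le Cn^{-1/(d+2)}$, while $2^R\le C\log n$. The right side therefore tends to zero in probability. By continuity in $t$, all these bounds hold on $[0,T]$ with probability tending to one.

Define the Markov operator
\[
\mathcal P_t\phi(x)=\int\kappa_r(\Phi_t(x)-\Phi_t(x'))\,\phi(x')f_t(x')\,dx'.
\]
It preserves the measure $f_t\,d\mu$, so it is uniformly bounded on $L^1(\mu)$. It moves points by at most $C2^{-\vartheta r_0}$. Approximation by continuous functions shows that $\|\mathcal P_t\phi-\phi\|_1\to0$ for each fixed $\phi\in L^1$, uniformly over flows obeying these bounds. Moreover,
\[
\partial_tf_t=f^*-f_t+f_t\,(\mathcal P_t-I)(f^*/f_t)+f_t\,(\kappa_r*\xi_t)\circ\Phi_t .
\]
The density $\bar f_t=e^{-t}+(1-e^{-t})f^*$ solves $\partial_t\bar f_t=f^*-\bar f_t$. Therefore
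\[
\frac d{dt}\|f_t-\bar f_t\|_1\le C\|f_t-\bar f_t\|_1+C\|(\mathcal P_t-I)(f^*/\bar f_t)\|_1+C\|\kappa_r*\xi_t\|_\infty .
\]
By Gronwall's inequality and dominated convergence, $\|f_T-\bar f_T\|_1\to0$ in probability.

Both densities are at least $e^{-T}$, and Proposition~\ref{prop:limit} applies because $CRT\le\log n$ for large $n$. So $\KL(F^*\|\hat F_R)$ converges in probability to
\[
\int f^*\log(f^*/\bar f_T)\le-\log(1-e^{-T}).
\]
It is bounded by $\log\|f^*\|_\infty+2T$, so its expectation has the same limit. Apply \eqref{eq:oracle}, and then let $i\to\infty$. \qed

\section{Rates of Convergence of the Tree Ensemble}\label{app:B}

We first show that small noise keeps the flow regular, and then that the noise is small for all regular maps. A continuity argument joins the two statements.

\subsection{Preparations}

We work under the hypotheses of Theorem~\ref{thm:rate}. Constants depend only on $d,s,L,\lambda$, and $r_*$ is as large as needed. In particular, $R$ and $n$ are large and $R\asymp\log n$. Set
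\[
m=\lceil s\rceil+1,\qquad\eta=\frac{\min\{s,1\}}{8d},\qquad\gamma=\min\Big\{\eta,\frac1{4L}\Big\},\qquad\beta=\frac\gamma8 .
\]
The rescaled time $q=q(t)=Rt/T$ satisfies
\begin{equation}\label{eq:clock}
\frac1\lambda\le q'\le\frac2\lambda\le\frac1{s+1},\qquad q\le r+1,\qquad r\ge r_0+\frac q2-1,\qquad R-r\ge\frac{R-q}2-1 .
\end{equation}

Fix a smooth cutoff $\chi$ equal to $1$ on $|k|\le1$ and to $0$ on $|k|\ge2$. Let $S_j$ be the Fourier multiplier $\chi(2^{-j}k)$ for $j\ge0$, let $S_j=0$ for $j<0$, and let $\Delta_j=S_j-S_{j-1}$. We use the following standard facts \citep[Chapter 2]{BCD}. These operators are uniformly bounded on $L^p$. We have $\|\nabla\Delta_ju\|_p\le C2^j\|\Delta_ju\|_p$, and the reverse inequality holds for $j\ge1$. Finally, $\|\Delta_ju\|_\infty\le C2^{-sj}\|u\|_{C^s}$. Write
\[
[u]_j=\sum_{k\ge0}\min\{1,2^{m(k-j)}\}\,\|\Delta_ku\|_\infty .
\]

\begin{lem}\label{lem:lp}
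Let $u$ be H\"older, let $v$ be Lipschitz, and let $p\in\{2,\infty\}$. Interpret $v\cdot\nabla u$ as $\dv(vu)-u\dv v$.
\begin{itemize}
\item[(a)] $\|\kappa_r*\Delta_ju-\1_{\{j\le r+1\}}\Delta_ju\|_p\le C2^{-|j-r|}\|\Delta_ju\|_p$ and $\|\nabla B_r*\Delta_ju\|_p\le C\|\Delta_ju\|_p$.
\item[(b)] If $\|u\|_\infty\le L+1$, then $\|\Delta_j(e^u-1-u)\|_\infty\le C\|u\|_\infty[u]_j$.
\item[(c)] $\|v\cdot\nabla\Delta_ju-\Delta_j(v\cdot\nabla u)\|_\infty$ is at most
\[
C\|\nabla v\|_\infty[u]_j+C2^{-j}\|\nabla S_{j-5}u\|_\infty\max_{|k-j|\le2}\|\Delta_k\nabla v\|_\infty .
\]
\end{itemize}
\end{lem}

\noindent(Proof) (a) For $j\le r+1$, use $\|\kappa_r*\phi-\phi\|_p\le C2^{-r}\|\nabla\phi\|_p$. For larger $j$, use $\|\nabla\kappa_r\|_1\le C2^r$. Similarly, $\|(\nabla b)_l*\Delta_ju\|_p\le C2^{-|j-l|}\|\Delta_ju\|_p$. For $j\le l$ one moves the derivative to $u$, and for $j>l$ one uses the bounded variation of $\nabla b$. Now sum over $l$.

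(b) Let $Q(u)=e^u-1-u$. The case $j=0$ follows from $|Q(u)|\le Cu^2$. For $j\ge1$, we have $\|Q(u)-Q(S_ju)\|_\infty\le C\|u\|_\infty\sum_{k>j}\|\Delta_ku\|_\infty$. The chain rule, the Landau--Kolmogorov inequalities and $Q'(0)=0$ give
\[
\|\Delta_jQ(S_ju)\|_\infty\le C2^{-jm}\|\nabla^mQ(S_ju)\|_\infty\le C2^{-jm}\|u\|_\infty\|\nabla^mS_ju\|_\infty\le C\|u\|_\infty[u]_j .
\]

(c) If $\phi_j$ is the kernel of $\Delta_j$, the expression equals
\[
\int(v(x)-v(y))\cdot\nabla\phi_j(x-y)\,u(y)\,dy+\Delta_j(u\dv v),
\]
which is at most $C\|\nabla v\|_\infty\|u\|_\infty$. Applying this bound to $u-S_{j-5}u$ gives the first term. For the rest, $\Delta_jS_{j-5}u=0$, and only the blocks $\Delta_kv$ with $|k-j|\le2$ contribute to $\Delta_j(v\cdot\nabla S_{j-5}u)$. \qed

\subsection{Regularity under Small Noise}

For $2^{-sR}\le\sigma\le R2^{-sR}$, define $\omega_j(t)=\alpha_j(t)+\zeta_j(t)$, where
\[
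\alpha_j(t)=2^{-s\max\{j,q\}-\beta(q-j)_+},\qquad\zeta_j(t)=\sigma\,2^{-\beta(R-q)-\beta|j-R|}.
\]
These two terms will bound the bias and the noise at frequency $2^j$.

\begin{prop}\label{prop:stab}
Suppose that, for all $t<t_*\le T$,
\begin{equation}\label{eq:noise}
\|\varphi_l*\xi_t\|_\infty\le\sigma2^{-\eta(R-l)/2}\qquad(\varphi\in\cK,\ 0\le l\le R).
\end{equation}
Then $\|\Delta_jw_t\|_\infty\le C_1\omega_j(t)$ for all $j$ and $t\le t_*$, and $\int_0^{t_*}\|\nabla v_t\|_\infty dt\le C_1$. The constant $C_1$ does not depend on $\sigma$.
\end{prop}

\noindent(Proof) \emph{Step 1: the weights.} We have $\omega_j\le C2^{-\beta j}$ and
\begin{equation}\label{eq:weights}
\sum_k\min\{1,2^{m(k-j)}\}\,\omega_k\le C2^{2\beta q}\omega_j ,
\end{equation}
where the factor $2^{2\beta q}$ can be omitted if $j\ge R$. To see this, note that $\omega_k\le2^{s(j-k)}\omega_j$ for $k\le j$, and that $\sum_{k>j}\alpha_k\le C2^{\beta(q-j)_+}\alpha_j$. For $j\ge R$ we have $\sum_{k>j}\zeta_k\le C\zeta_j$. For $j<R$,
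\[
\sum_k\zeta_k\le C\zeta_R\le C2^{-sR+\beta q}\le C2^{2\beta q}\alpha_j .
\]

Let $I_j(\tau,t)$ be the amount of time in $[\tau,t]$ during which $j\le r+1$. The weight $\zeta_j$ increases with time. By \eqref{eq:clock}, $\log\alpha_j$ decreases at a rate below one, and only while $j\le r+1$. Hence
\begin{equation}\label{eq:damp}
e^{-I_j(\tau,t)}\alpha_j(\tau)\le\alpha_j(t),\qquad e^{-I_j(\tau,t)}\omega_j(\tau)\le\omega_j(t).
\end{equation}

\emph{Step 2: the noise.} We have $\kappa_r*\xi_t=\sum_{l<r}(\dv b)_l*\xi_t$. Using $b$ for $j\le l$ and $\nabla\dv b$ for $j>l$ gives
\begin{equation}\label{eq:force}
\|\Delta_j\kappa_r*\xi_t\|_p\le C\sum_{l<r}2^{-|j-l|}\max_{\varphi\in\cK}\|\varphi_l*\xi_t\|_p .
\end{equation}
Since $\eta/2\ge4\beta$ and $|j-R|\le|j-l|+R-l$, it follows from \eqref{eq:noise} and \eqref{eq:clock} that
\begin{equation}\label{eq:force2}
\|\Delta_j\kappa_r*\xi_t\|_\infty\le C2^{-\beta(R-q)/2}\zeta_j,\qquad\|\nabla B_r*\xi_t\|_\infty\le C\zeta_R .
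\end{equation}

\emph{Step 3: the nonlinear terms.} Work on an interval on which $\|w_t\|_\infty\le L+1$. Define
\[
N(t)=\sup_j\frac{\|\Delta_jw_t\|_\infty}{\omega_j(t)},\qquad\epsilon(t)=2^{2\beta q}\big(\|\nabla v_t\|_\infty+\|w_t\|_\infty\big)+2^{-\beta R}.
\]
For fixed data, $\Phi_t$ is bi-Lipschitz and $\log f_t$ is Lipschitz. So $w_t$ is bounded in $C^\beta$, and $N$ is a bounded function.

Apply $\Delta_j$ to \eqref{eq:pde}, which holds in the sense of distributions:
\[
(\partial_t+v_t\cdot\nabla)\Delta_jw_t=-\kappa_r*\Delta_jw_t-\Delta_j\kappa_r*\xi_t+E_j .
\]
Here $E_j$ is the commutator in Lemma~\ref{lem:lp}(c) minus $\kappa_r*\Delta_j(e^{w_t}-1-w_t)$. We claim that
\begin{equation}\label{eq:E}
\|E_j\|_\infty\le C\epsilon N\omega_j .
\end{equation}
By \eqref{eq:weights}, $[w_t]_j\le C2^{2\beta q}N\omega_j$. This handles every term except the last one in Lemma~\ref{lem:lp}(c). For that term, parts (a) and (b) of the lemma and \eqref{eq:force2} give
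\begin{equation}\label{eq:vblock}
\|\Delta_k\nabla v_t\|_\infty\le C[w_t]_k+C\zeta_R .
\end{equation}
Also $2^{-j}\|\nabla S_{j-5}w_t\|_\infty\le C\min\{\|w_t\|_\infty,N2^{-\beta j}\}$. Use the first alternative in this minimum against $[w_t]_k$. For $j>R$, use the second against $\zeta_R$, noting that $\zeta_R2^{-\beta j}=2^{-\beta R}\zeta_j$. For $j\le R$, use the first together with $\zeta_R\le C2^{2\beta q}\omega_j$. After replacing $N$ by $\max\{N,1\}$, as we do from now on, this proves \eqref{eq:E}.

Integrate the equation for $\Delta_jw_t$ along the flow and use Lemma~\ref{lem:lp}(a). Since $\int_0^T2^{-|j-r(t)|}dt\le3\lambda$, Gronwall's inequality gives, for $p=\infty$,
\begin{equation}\label{eq:duh}
\|\Delta_jw_t\|_p\le Ce^{-I_j(0,t)}2^{-sj}+C\int_0^te^{-I_j(\tau,t)}\big(\|E_j(\tau)\|_\infty+\|\Delta_j\kappa_{r(\tau)}*\xi_\tau\|_p\big)\,d\tau .
\end{equation}
Divide by $\omega_j(t)$ and use \eqref{eq:damp}, \eqref{eq:force2} and \eqref{eq:E}. We get $N(t)\le C+C\int_0^t\epsilon N$, and therefore
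\[
N(t)\le\Gamma(t):=C_2\exp\Big(C_2\int_0^t\epsilon\Big),\qquad C_2\ge1 .
\]

\emph{Step 4: decay of the amplitude.} Along the flow, \eqref{eq:pde} reads $w'=1-e^w+\delta$, where $\delta=\rho_t-\kappa_r*\rho_t-\kappa_r*\xi_t$. By \eqref{eq:clock},
\[
|\delta|\le C\sum_k\min\{1,2^{k-r}\}\|\Delta_kw_t\|_\infty+C\sigma\le C\Gamma2^{-2\eta r}\le C_3\Gamma\,2^{-2\eta r_0}2^{-\eta q}.
\]
Consider the largest initial interval on which
\begin{equation}\label{eq:boot}
\|w_t\|_\infty\le L+1,\qquad C_3\Gamma(t)2^{-2\eta r_0}\le1/2 .
\end{equation}
On this interval, $|w|'\le-(1-e^{-|w|})+2^{-\eta q}/2$. The right side is negative at $|w|=L$, so $|w|\le L$. Hence $1-e^{-|w|}\ge|w|/(2L)$, and integration gives
\begin{equation}\label{eq:decay}
\|w_t\|_\infty\le3L\,2^{-\gamma q}.
\end{equation}

\emph{Step 5: the total distortion.} By Lemma~\ref{lem:lp}(a) and (b),
\[
\|\nabla v_t\|_\infty\le C\sum_j\min\{2^{-\gamma q},\Gamma2^{-\beta j}\}+C\sigma\le C2^{-\gamma q}(1+q+\log\Gamma).
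\]
Since $\gamma=8\beta$, it follows that
\[
(\log\Gamma)'\le C2^{-6\beta q}(1+q+\log\Gamma)+C2^{-\beta R}.
\]
The coefficients have bounded integrals over $[0,T]$. So $\Gamma\le C$, with a constant that depends on neither $r_0$ nor $\sigma$. For $r_*$ large, both inequalities in \eqref{eq:boot} are then strict. Both left sides are continuous in $t$, so the interval is all of $[0,t_*]$. This proves the proposition, and also the bound
\begin{equation}\label{eq:eps}
\epsilon(t)\le C2^{-\beta q}.
\end{equation}
\qed

\medskip
Set $H=2e^{C_1}$. Call a homeomorphism $\Phi$ of the torus, lifted to $\real^d$, \emph{regular} if it satisfies two conditions:
\begin{itemize}
\item[(R1)] $\Phi$ and $\Phi^{-1}$ are $H$-Lipschitz.
\item[(R2)] On every dyadic cube of side $2^{-j}$, $j\ge0$, the map $\Phi$ is within $2^{\eta R}2^{-j}(2^{-sj}+2^{-sR})$ of a polynomial map of degree at most $m$.
\end{itemize}

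\begin{lem}\label{lem:reg}
Under \eqref{eq:noise}, each $\Phi_t$ with $t\le t_*$ satisfies (R1) and (R2) with both bounds halved.
\end{lem}

\noindent(Proof) The bound on $\int\|\nabla v_t\|_\infty dt$ gives (R1). For (R2), put $\tilde v_t=S_Rv_t$. For $j\le R$, \eqref{eq:vblock} gives $\|\Delta_j\nabla v_t\|_\infty\le C(2^{-sj}+\sigma)\le CR2^{-sj}$. Thus $\|\nabla\tilde v_t\|_{C^s}\le CR^2$, and also $\int_0^{t_*}\|\nabla\tilde v_t\|_\infty dt\le C$. By \eqref{eq:weights} and \eqref{eq:force2},
\[
\|\nabla(v_t-\tilde v_t)\|_\infty\le C\sum_{j>R}[w_t]_j+C\|\nabla B_r*\xi_t\|_\infty\le C\sigma .
\]
Fix $x_0$, and let $\tilde\Phi_t$ be the flow of the field $\tilde v_t(\cdot)+(v_t-\tilde v_t)(\Phi_t(x_0))$. Gronwall's inequality gives
\[
|\Phi_t(x)-\tilde\Phi_t(x)|\le CT\sigma|x-x_0| .
\]
Each spatial derivative of $\tilde\Phi_t$ solves a linear equation with coefficient $\nabla\tilde v_t$. Its source is a polynomial in derivatives of $\tilde v_t$ and lower derivatives of $\tilde\Phi_t$. Induction on the order, followed by the same argument for the H\"older quotient, gives $\|\nabla\tilde\Phi_t\|_{C^s}\le R^C$.

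The Taylor polynomial of $\tilde\Phi_t$ at $x_0$ therefore approximates $\Phi_t(x)$ within $R^C(|x-x_0|^{s+1}+2^{-sR}|x-x_0|)$. Since $R^C=o(2^{\eta R})$, the claim follows. \qed

\subsection{Noise under Regular Maps}

\begin{prop}\label{prop:noise}
There are a constant $D\ge1$ and a random variable $Y\ge1$, with $\E Y^2\le C$, for which the following bounds hold simultaneously over all regular $\Phi$, all $\varphi\in\cK$ and all $l\le R$. Write $\xi=\Phi\#(P_n-F^*)$.
\begin{itemize}
\item[(a)] With probability at least $1-n^{-5}$,
\[
\|\varphi_l*\xi\|_\infty\le D\Big(2^{-sR}+\sqrt{2^{dR}\log n/n}\Big)2^{-\eta(R-l)/2}.
\]
\item[(b)] $\|\varphi_l*\xi\|_2\le Y2^{-sR-\eta(R-l)/2}$.
\item[(c)] If $d\ge3$, then $\|B_l*\xi\|_2\le Y2^{-(s+1)R}$.
\end{itemize}
\end{prop}

\noindent(Proof) Fix $\varphi$ and a dyadic cube $Q$ of side $2^{-l}$. Put $n_l=n\mu(Q)$, so that
\begin{equation}\label{eq:nl}
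n_l\ge2^{2sR+d(R-l)}.
\end{equation}
Let $\Psi$ be the set of maps $\psi=2^l(y-\Phi)|_Q$, with $y\in\real^d$ and $\Phi$ regular, whose range meets $[-1,1]^d$. These maps are uniformly bounded. Define
\[
Z_Q=\sup_{\psi\in\Psi}\frac1{\mu(Q)}\Big|\int_Q\varphi(\psi)\,d(P_n-F^*)\Big| .
\]
The argument below bounds $Z_Q$ by maxima over finite sets. We replace it by that measurable bound when taking expectations.

\emph{Covering numbers.} Put $a=2^{\eta R-sl}$ and
\[
J(\delta)=1+(a/\delta)^{d/(s+1)}+(2^{(\eta-s)R}/\delta)^d .
\]
For $\delta\le1$, (R2) lets us divide $Q$ into at most $CJ(\delta)$ equal subcubes, on each of which every $\psi$ is within $\delta/4$ of a bounded polynomial. Discretizing these polynomials gives a $\delta$-net of $\Psi$ in the supremum norm. We may choose it inside $\Psi$, and the logarithm of its size is at most $\mathcal H(\delta)=CJ(\delta)\log(2/\delta)$.

\emph{Chaining.} We treat two cases together. In general, set
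\[
\theta=1/2,\qquad\delta_*=2^{-(s+\eta)R}.
\]
When $d\ge3$ and $\varphi$ is a component of $b$, so that $\varphi$ is Lipschitz, we may instead set
\[
\theta=1,\qquad\delta_*=2^{l-R}2^{-(s+\eta)R}.
\]
If $\|\psi-\psi'\|_\infty\le\delta$, then $|\varphi(\psi)-\varphi(\psi')|\le\osc_\delta\varphi(\psi)$. By \eqref{eq:osc}, (R1) and the boundedness of $f^*$, the function $\1_Q\osc_\delta\varphi(\psi)$ has mean at most $C\mu(Q)\delta$. It is bounded by $C\delta^{2\theta-1}$ and has second moment at most $C\mu(Q)\delta^{2\theta}$.

Link the nets at the dyadic values of $\delta$ from $1$ down to a value comparable to $\delta_*$. There are $O(R)$ such values. Bound the last remainder by the oscillation function at the nearest net point. Apply Bernstein's inequality and a union bound to the coarsest net, the links and these oscillation functions. For $x\ge1$, with probability at least $1-e^{-x}$,
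\begin{equation}\label{eq:chain}
Z_Q\le C\delta_*+C\sum_\delta\Big\{\delta^\theta\sqrt{\frac{\mathcal H(\delta)+x}{n_l}}+\delta^{2\theta-1}\frac{\mathcal H(\delta)+x}{n_l}\Big\}.
\end{equation}

In both cases $J(\delta_*)\le C2^{2\eta dR+d(R-l)}$, so \eqref{eq:nl} gives
\begin{equation}\label{eq:J}
J(\delta_*)/n_l\le C2^{2(\eta d-s)R}.
\end{equation}
For $\theta=1/2$, the terms of \eqref{eq:chain} that are linear in $\mathcal H$ therefore sum to at most $C\delta_*$. For $\theta=1$, they are dominated by the square-root terms.

Consider the sum of $\delta^\theta\sqrt{\mathcal H(\delta)/n_l}$. The values $\delta\ge a$ have $J(\delta)\le3$ and contribute at most $Cn_l^{-1/2}$. On $[\delta_*,a]$, the function $\delta^{2\theta}J(\delta)$ is a sum of powers, so it is at most the sum of its endpoint values. These values of $\delta$ contribute at most
\[
CR^{3/2}\Big(\delta_*^\theta\sqrt{J(\delta_*)/n_l}+a^\theta n_l^{-1/2}\Big).
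\]
The first part is at most $C\delta_*$ by \eqref{eq:J}. If $sl\ge2\eta R$, then $a\le2^{-\eta R}$, and the second part is at most $Cn_l^{-1/2}$. Otherwise it is at most
\[
CR^{3/2}2^{(\eta+\eta d/s-s-d/2)R}\le C\delta_*,
\]
because $\eta+\eta d/s\le1/4$, and because $d\ge3$ when $\theta=1$. Thus, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:ZQ}
Z_Q\le C\big(\delta_*+\sqrt{x/n_l}+Rx/n_l\big).
\end{equation}
In particular, $\E Z_Q^2\le C(\delta_*^2+1/n_l)$.

\emph{Summing over cubes.} By (R1), at most $C$ cubes contribute to $(\varphi_l*\xi)(y)$ for each $y$. Each cube contributes on a set of $y$ of measure at most $C\mu(Q)$. Hence
\[
\|\varphi_l*\xi\|_\infty\le C\max_QZ_Q,\qquad\|\varphi_l*\xi\|_2\le Y_{\varphi,l}:=C\Big(\sum_Q\mu(Q)Z_Q^2\Big)^{1/2}.
\]
Taking $x=C\log n$ in \eqref{eq:ZQ} and a union bound proves (a).

By \eqref{eq:nl}, $(\E Y_{\varphi,l}^2)^{1/2}\le C2^{-sR-\eta(R-l)}$. For components of $b$ with $d\ge3$, there is a further factor $2^{l-R}$. Parts (b) and (c) now hold with
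\[
Y=1+2^{sR}\sum_{\varphi,l}2^{\eta(R-l)/2}Y_{\varphi,l}+\1_{\{d\ge3\}}2^{(s+1)R}\sum_{j,l}2^{-l}Y_{b^{(j)},l},
\]
and Minkowski's inequality gives $\E Y^2\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Set $\sigma=D(2^{-sR}+\sqrt{2^{dR}\log n/n})$. For large $R$, it lies between $2^{-sR}$ and $R2^{-sR}$. The constants were chosen in the order $C_1,H,D$, and $C_1$ does not depend on $\sigma$. We work on the event in Proposition~\ref{prop:noise}(a).

Let $t_*\le T$ be the largest time such that $\Phi_t$ is regular for all $t<t_*$. Then \eqref{eq:noise} holds, so $\Phi_{t_*}$ satisfies (R1) and (R2) with halved bounds by Lemma~\ref{lem:reg}. Suppose $t_*<T$. For slightly larger $t$, the difference $\Phi_t-\Phi_{t_*}$ has an arbitrarily small Lipschitz constant, so $\Phi_t$ is still regular. This is a contradiction, and hence $t_*=T$.

Proposition~\ref{prop:stab} therefore holds on $[0,T]$, and Proposition~\ref{prop:limit} applies. We intersect with the event in that proposition. The complement has probability at most $2n^{-5}$. Since $\log\hat f_R\ge-2Tn^2$ always and $W_2$ is bounded, the complement contributes $O(1/n)$ to the expectations in (i) and (iii).

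\emph{Supremum norm.} At time $T$ we have $q=R$, so
\[
\|\log f_T-\log f^*\|_\infty=\|w_T\|_\infty\le C\sum_j\omega_j(T)\le C\sigma .
\]
With Proposition~\ref{prop:limit}, this proves (ii).

\emph{KL divergence.} By (R1), composition with $\Phi_t$ changes $L^2$ norms by bounded factors. So \eqref{eq:duh} also holds for $p=2$. Its nonlinear term is bounded using \eqref{eq:damp}, \eqref{eq:E} and \eqref{eq:eps}, together with
\[
\int_0^T\epsilon\,\zeta_j\,dt\le CT\sigma2^{-\beta R-\beta|j-R|}\le C2^{-sR-\beta|j-R|}.
\]
Its noise term is bounded using \eqref{eq:force} and Proposition~\ref{prop:noise}(b), exactly as in \eqref{eq:force2}. The result is
\begin{equation}\label{eq:L2}
\|\Delta_jw_t\|_2\le C\alpha_j(t)+CY2^{-sR-\beta|j-R|}.
\end{equation}
Summing over $j$ gives $\|w_T\|_2\le CY2^{-sR}$. By (ii), $Z=\log(f^*/\hat f_R)$ is bounded, so
\[
\KL(F^*\|\hat F_R)=\int(e^{-Z}-1+Z)\,dF^*\le C\int Z^2\,dF^*\le CY^22^{-2sR}+Cn^{-2}.
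\]
Taking expectations proves (i).

\emph{Wasserstein distance.} Let $d\ge3$ and put $\varrho_t=\rho_t-1$. By Lemma~\ref{lem:lp}(b), $\|\Delta_j(\varrho_t-w_t)\|_\infty\le C\epsilon\omega_j$. With \eqref{eq:L2}, this gives
\begin{equation}\label{eq:rho}
\|\Delta_j\varrho_t\|_2\le CY2^{-s\min\{j,R\}}.
\end{equation}
The continuity equation for $\rho_t$ can be written as
\[
\partial_t\varrho_t=-\kappa_r*\varrho_t-\dv O_t,\qquad O_t=B_r*\xi_t+\varrho_tv_t .
\]
For $j\le q(t)$, integrate from the time $t_j$ at which $q(t_j)=j$. Lemma~\ref{lem:lp}(a) and Gronwall's inequality give
\[
2^{-j}\|\Delta_j\varrho_t\|_2\le CYe^{-(t-t_j)}2^{-(s+1)j}+C\int_{t_j}^te^{-(t-\tau)}\|\Delta_jO_\tau\|_2\,d\tau .
\]
Here $t-t_j\ge(s+1)(q-j)$ by \eqref{eq:clock}. For $j>q(t)$, use \eqref{eq:rho} directly.

Let $X(t)=(\sum_j4^{-j}\|\Delta_j\varrho_t\|_2^2)^{1/2}$, which is equivalent to $\|\varrho_t\|_{\dot H^{-1}}$. Minkowski's inequality yields
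\[
X(t)\le CY2^{-(s+1)q}+C\int_0^te^{-(t-\tau)}\|O_\tau\|_2\,d\tau .
\]
By \eqref{eq:mult}, $\|B_r*\varrho_t\|_2\le CX(t)$. Since $b$ has mean zero, $v_t=B_r*\varrho_t+B_r*\xi_t$. Proposition~\ref{prop:noise}(c) and \eqref{eq:decay} therefore give
\[
\|O_t\|_2\le CY2^{-(s+1)R}+C2^{-\gamma q}X(t).
\]
So $\tilde X=2^{(s+1)q}X$ satisfies $\tilde X(t)\le CY+C\int_0^t2^{-\gamma q}\tilde X\,d\tau$. It follows that $X(T)\le CY2^{-(s+1)R}$.

For every density $\rho$, we have $W_2(\rho\mu,\mu)\le2\|\rho-1\|_{\dot H^{-1}}$ \citep[Theorem 1]{Pey}. The $H$-Lipschitz map $\Phi_T^{-1}$ carries $\rho_T\mu$ to $F^*$ and $\mu$ to $f_T\mu$. Hence
\[
W_2(F^*,f_T\mu)\le CY2^{-(s+1)R}.
\]
Finally, $W_2^2(f_T\mu,\hat F_R)\le C\|f_T-\hat f_R\|_1\le C/n\le C2^{-2(s+1)R}$. Taking expectations proves (iii). \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

Let $R$ be the largest integer with $2^{(2s+d)R}\le n$. For large $n$, it is among the candidates for early stopping, and $r_*\le r_0\le R/2$. Combine Theorem~\ref{thm:rate}(i) with \eqref{eq:oracle}, whose remainder is uniform over $\cF(s,L)$. \qed

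\end{document}
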